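# Identifiability of the Distribution of Random Coefficients in Parabolic Systems from a Single Aggregate Output, with Application to the Transdermal Transport of Alcohol

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider whether the probability distribution of the random coefficients of a parabolic system can be recovered from its mean output. Consistency theory in the Prohorov metric framework assumes that it can. We prove that this assumption typically holds for diffusion equations in any space dimension, even with infinitely many random parameters. The mean response to one boundary input, observed for an arbitrarily short time at one point where the input acts, determines the joint law of an analytic diffusion tensor field, an analytic reaction field, and the surface exchange coefficient. This holds when the known capacity coefficient is the exponential of almost any Brownian field, or a generic smooth function. Strong consistency of the least squares estimator follows. In contrast, identifiability fails for every finite-dimensional linear system that depends smoothly on two or more parameters, and it can fail for constant capacity. We apply the results to an alcohol biosensor. We also show that, in a generic one-dimensional medium, the mean transmitted signal determines the law of an arbitrary bounded random absorption field.

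**Keywords:** Identifiability · Prohorov metric · Aggregate data · Random partial differential equations · Consistency of estimators · Alcohol biosensor

## 1 Introduction

A transdermal biosensor records the ethanol that reaches the surface of the skin. Its signal, the transdermal alcohol concentration (TAC), is easy to collect, but the quantity of clinical interest is the blood or breath alcohol concentration (BrAC). The relation between the two depends on properties of the skin that vary from one person to the next. A population model treats these properties as random. The model used by Asserian, Luczak and Rosen [2] is

$$
\begin{aligned}
&x_t=q_1x_{\eta\eta},\qquad 0<\eta<1,\\
&q_1x_\eta(t,0)=x(t,0),\qquad q_1x_\eta(t,1)=q_2u(t),\\
&x(0,\eta)=x_0,\qquad y(t;q)=x(t,0).
\end{aligned}\tag{1}
$$

Here $\eta$ is depth, $u$ is BrAC, $y$ is TAC, and $q=(q_1,q_2)$ has an unknown distribution $P_0$ on a compact set $Q$. The data are noisy samples of $\bar y(t;P_0)$, where

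$$
\bar y(t;P)=\int_Qy(t;q)\,dP(q).
$$

Extending the framework of Banks and his coauthors [3, 4], the authors of [2] estimate $P_0$ by least squares over all probability measures on $Q$. They prove consistency in the Prohorov metric for a general class of systems. The same framework is used for random diffusion and growth rates in cell populations [15]. The consistency theorem rests on Assumption A5 of [2], which says that $\bar y(\cdot;P)=\bar y(\cdot;P_0)$ only if $P=P_0$. Whether aggregate data contain the distribution at all is thus left as a hypothesis.

There are good reasons to doubt it. A gain such as $q_2$ enters linearly, so only its conditional mean can be seen. More seriously, $\bar y$ is a function of one variable, while $P$ is a measure in several variables. Le, Bariletto, Rinaldo and Ho [13] show that such a mismatch of dimensions destroys identifiability for many mixture models. Chen [6] proves a related obstruction to controllability for finite-dimensional linear ensembles with two or more parameters.

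For partial differential equations, the closest work we know is that of Cârstea [5]. He shows that the entire averaged Dirichlet-to-Neumann map need not determine even the mean of a random potential. From the averaged interior Green's operator he recovers the pointwise mean and variance, and the law of finitely many parameters under a nondegeneracy condition. Single-experiment theorems such as [1, 10] concern one deterministic coefficient. They require the responses to be distinct, whereas we need them to be linearly independent with respect to measures on $Q$.

Our main result is that the dimension count is misleading for diffusion equations. We include a known capacity coefficient $b(\eta)$, which for skin represents the water content. For typical $b$, one scalar mean output determines the whole joint law of the analytic coefficient fields (Theorems 1 and 2). No independence, smallness or parametric form is assumed. Finite-dimensional approximations of the system cannot have this property (Theorem 3).

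The proof has three steps. First, a typical capacity displays every possible pattern at suitable small scales near the sensor, so one medium does the work of a family of test media. This is a spatial analogue of the universal inputs of Sussmann [17]. Second, rapidly oscillating patterns produce effective potentials that depend on the unknown diffusivity, as in Kapitza's averaging [11]. These generate all polynomials in its Taylor coefficients. Third, Kac's moment formula [7] and a positivity argument recover the lower-order coefficients. Induction on moments through an asymptotic expansion also appears in [5].

The paper is organized as follows. Section 2 describes the model and the admissible capacities. Section 3 establishes identifiability and consistency. Section 4 gives the negative results. Section 5 treats the transdermal transport of alcohol, first with a random diffusivity profile and then with a random absorption profile that need not be smooth. Section 6 discusses what remains open.

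## 2 The Mathematical Model

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected domain with smooth boundary and outer normal $\nu$. The sensor is at $0\in\partial\Omega$, where the tangent half-space is $\mathbb H=\{\eta=(\eta',\eta_d):\eta_d>0\}$. Consider the system

$$
\begin{aligned}
b(\eta)\,\partial_tx&=\nabla\cdot(a(\eta;q)\nabla x)-c(\eta;q)x&&\text{in }(0,T]\times\Omega,\\
a\nabla x\cdot\nu+\kappa(\eta;q)x&=f(t,\eta;q)&&\text{on }(0,T]\times\partial\Omega,\\
x(0,\cdot)&=0,\qquad y(t;q)=x(t,0;q).
\end{aligned}\tag{2}
$$

Let $j(q)$, the *jet* of the coefficients, be the list of all Taylor coefficients of $a$, $c$ and $\kappa$ at $0$. We use the following assumptions.

- **H1.** $Q$ is a compact metric space. The coefficients $a,c,\kappa$ are continuous functions of $q$ with values in $C^\infty$. The matrix $a$ is symmetric and positive definite, and $\kappa\ge0$.
- **H2.** The map $q\mapsto f$ is continuous into $L^\infty((0,T)\times\partial\Omega)$. On a fixed neighborhood of $0$ in $\partial\Omega$ we have $f=\omega(t;q)$, where $q\mapsto\omega$ is continuous into $C^\infty[0,T]$.
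- **H3.** The map $j$ is injective on $Q$.

Assumption H3 holds when $q=(a,c,\kappa)$, the fields $a$ and $c$ are real analytic on $\bar\Omega$, and $\kappa$ is a number. For example, $Q$ may be the infinite-dimensional set defined by

$$
|\partial^\alpha a|,\ |\partial^\alpha c|\le M^{|\alpha|+1}\alpha!\quad\text{for all }\alpha,\qquad a\ge M^{-1},\qquad0\le\kappa\le M .
$$

We recall some standard facts [12, 16]. If $b$ is measurable and lies between two positive constants, then (2) has a unique weak solution. With $f$ extended by zero for $t>T$, the maximum principle gives $|x|\le Ce^{Ct}$. The De Giorgi–Nash–Moser estimates, in which $b$ only changes the reference measure, give a Hölder bound on $[0,T]\times\bar\Omega$. These bounds are uniform in $q$ and in such $b$. By compactness and uniqueness, $y$ is jointly continuous in $(t,q,b)$, with the $L^1$ topology on $b$.

Write $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$.

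**Definition 1.** A positive $b\in C(\bar\Omega)$ is *universal* if there are $b_0\in C^\infty(\bar\Omega)$, $\gamma>0$ and $m_0\ge0$ such that, for every real $\beta\in C_c^\infty(\mathbb H)$,

$$
\liminf_{\varepsilon\to0}\ \sup_{\eta\in\Omega/\varepsilon}\langle\eta\rangle^{-m_0}\left|\varepsilon^{-\gamma}(b-b_0)(\varepsilon\eta)-\beta(\eta)\right|=0.\tag{3}
$$

This condition forces $b_0(0)=b(0)$. It involves neither $Q$ nor the unknown distribution.

**Lemma 1.** *Let $b_0\in C^\infty(\bar\Omega)$ be positive.*

1. *If $W$ is a fractional Brownian field on $\mathbb R^d$ of index $\gamma\in(0,1)$, with $W(0)=0$, then $b_0e^W$ is almost surely universal.*
2. *For every finite $k$, the function $b_0$ is a $C^k$ limit of universal capacities.*

*Proof.* (1) Regard $W$ as a Gaussian element of the separable Banach space of continuous functions that are $o(\langle\eta\rangle)$ at infinity, with norm $\sup|W|/\langle\eta\rangle$. Its spectral density is a multiple of $|\xi|^{-2\gamma-d}$. Hence $C_c^\infty(\mathbb H)$ lies in its Cameron–Martin space, and therefore in its support.

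Put $W_\varepsilon=\varepsilon^{-\gamma}W(\varepsilon\,\cdot)$. The map $W\mapsto W_{1/2}$ preserves the law of $W$. It is mixing, because

$$
\operatorname{Cov}(W(\eta),W_\varepsilon(\tilde\eta))=O(\varepsilon^\gamma+\varepsilon^{1-\gamma}).
$$

By the ergodic theorem, almost surely every point of the support is a limit point of $W_{2^{-n}}$. Finally, $b-b_0=Wg$, where $g$ is continuous on $\bar\Omega$ and $g(0)=b_0(0)>0$. This gives (3) with $m_0=1$.

(2) Choose $\beta_i\in C_c^\infty(\mathbb H)$ such that every element of $C_c^\infty(\mathbb H)$ is the uniform limit of a subsequence. Let $\gamma=k+1$ and

$$
b=b_0+\sum_i\varepsilon_i^\gamma\beta_i(\cdot/\varepsilon_i).
$$

The $i$th term has $C^k$ norm at most $\varepsilon_i\|\beta_i\|_{C^k}$. After rescaling at $\varepsilon=\varepsilon_l$, a term with $i>l$ is at most $(\varepsilon_i/\varepsilon_l)^\gamma\|\beta_i\|_\infty$. A term with $i<l$ is at most $C_i(\varepsilon_l/\varepsilon_i)|\eta|^{\gamma+1}$, since $\beta_i$ vanishes near $0$. If the $\varepsilon_i$ are small and decrease fast enough, then $b$ is as close to $b_0$ as we wish, and (3) holds with $m_0=\gamma+1$. ∎

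## 3 Identifiability and Consistency of the Least Squares Estimator

The following theorem is the basis of our identifiability results. We write $j_*$ for the image of a measure under $j$.

**Theorem 1.** *Assume H1 and H2, and let $b$ be universal. Let $\mu$ be a finite signed Borel measure on $Q$ such that $t\mapsto\int_Qy(t;q)\,d\mu$ vanishes on $[0,T]$, or merely belongs to $C^\infty[0,T]$. Then*

$$
j_*\big(\omega(0;\cdot)\,\mu\big)=0 .
$$

We assume these hypotheses in Sections 3.1–3.4. All estimates there are uniform in $q$.

### 3.1 Expansion at the sensor

We flatten the boundary near $0$ by a shear $(\eta',\eta_d)\mapsto(\eta',\eta_d+\varphi(\eta'))$. This map has unit Jacobian and is tangent to the identity at $0$. It therefore preserves the form of (2) and the property (3) near $0$. It multiplies $\kappa$ and $f$ by a fixed smooth factor $J(\eta')$ with $J(0)=1$, and it changes $j$ by a fixed triangular linear bijection. We may thus suppose that $\Omega$ coincides with $\mathbb H$ near $0$ and that the flux there is $J\omega$.

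Fix a finite $s>\max(d,2)$, with conjugate exponent $s'$. For $m\ge0$ let

$$
\mathcal X_m=\langle\eta\rangle^mW^{1,s}(\mathbb H),\qquad
\mathcal Y_m=\langle\eta\rangle^m\,W^{1,s'}(\mathbb H)^*,\qquad
\mathcal B_m=\langle\eta\rangle^mL^s(\mathbb H).
$$

By the Sobolev embedding, evaluation at $0$ is bounded on $\mathcal X_m$, and multiplication is bounded from $\mathcal B_k\times\mathcal X_m$ to $\mathcal Y_{k+m}$. The surface measure $\sigma$ of $\partial\mathbb H$ belongs to $\mathcal Y_1$.

Let $L=\sum_n\varepsilon^nL_n$ be the formal Taylor series in $\varepsilon$ of the operator associated with the form

$$
\int_{\mathbb H}\Big[a(\varepsilon\eta)\nabla U\cdot\nabla V+\big(b_0(\varepsilon\eta)+\varepsilon^2c(\varepsilon\eta)\big)UV\Big]d\eta+\varepsilon\int_{\partial\mathbb H}\kappa(\varepsilon\eta)UV\,d\sigma .\tag{4}
$$

Thus $L_0$ is $b(0)-\nabla\cdot A\nabla$ with the conormal boundary condition, where $A=a(0;q)$.

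The operator $L_0:\mathcal X_m\to\mathcal Y_m$ is an isomorphism. For $m=0$ this follows from a linear change of variables, even reflection, and the corresponding fact on $\mathbb R^d$. For general $m$, conjugation by the equivalent weight $\langle\delta\eta\rangle^m$ changes $L_0$ by $O(\delta)$. The inverse $R_0$ depends continuously on $A$. Since $L_n$ maps $\mathcal X_m$ to $\mathcal Y_{m+n}$, the series $L$ has a formal inverse $R$.

Put $\omega_k(q)=\partial_t^k\omega(0;q)$, and let $F$ be the formal series of $J(\varepsilon\eta')\,\sigma\sum_k\varepsilon^{2k}\omega_k$. Define

$$
Z(\beta_1,\dots,\beta_p)=\sum_{\pi\in S_p}\big(R\beta_{\pi(1)}R\beta_{\pi(2)}\cdots R\beta_{\pi(p)}RF\big)(0).\tag{5}
$$

The coefficient $Z_n$ of $\varepsilon^n$ is a bounded symmetric multilinear form on every $\mathcal B_m$, and it is continuous in $q$. Identities and estimates for formal series are understood coefficient by coefficient.

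**Lemma 2.** *For $p\ge1$ and $\beta_1,\dots,\beta_p\in C_c^\infty(\mathbb H)$, we have $\int_QZ(\beta_1,\dots,\beta_p)\,d\mu=0$.*

*Proof.* Let $\hat x$ be the Laplace transform of $x$ at $\lambda=\varepsilon^{-2}$. It is bounded for small $\varepsilon$, so elliptic regularity gives $\|\hat x\|_{W^{1,s}}\le C\lambda$. Choose cutoffs $\chi,\tilde\chi$ with small support, such that $\chi=1$ near $0$ and $\tilde\chi=1$ near $\operatorname{supp}\chi$. Set

$$
U_\varepsilon(\eta)=\varepsilon^{-3}(\chi\hat x)(\varepsilon\eta),\qquad
\beta_\varepsilon(\eta)=\varepsilon^{-\gamma}\big(\tilde\chi(b-b_0)\big)(\varepsilon\eta).
$$

Let $L^\varepsilon$ be the operator given by (4), with $a,b_0,c,\kappa$ multiplied by $\tilde\chi$. Rescaling the weak equation gives

$$
(L^\varepsilon+\varepsilon^\gamma\beta_\varepsilon)U_\varepsilon=F^\varepsilon+E^\varepsilon,\qquad
F^\varepsilon=\Big(\lambda\int_0^Te^{-\lambda t}\omega\,dt\Big)(\chi J)(\varepsilon\eta)\,\sigma .
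$$

The term $E^\varepsilon$ contains derivatives of $\chi$, so it is supported in $|\eta|\ge\delta/\varepsilon$ for some $\delta>0$. The norms of $U_\varepsilon$ in $\mathcal X_0$ and of $E^\varepsilon$ in $\mathcal Y_0$ are bounded by a fixed power of $1/\varepsilon$. Given $N$, we therefore have $E^\varepsilon=O(\varepsilon^N)$ in $\mathcal Y_m$ for large $m$. By Taylor's theorem, $L^\varepsilon$ and $F^\varepsilon$ agree with truncations of $L$ and $F$ up to $O(\varepsilon^N)$, again at the cost of a finite increase in $m$.

Restrict $\varepsilon$ to any set on which $\beta_\varepsilon$ is bounded in $\mathcal B_{m_0+1}$. Then $K^\varepsilon=L^\varepsilon-L_0+\varepsilon^\gamma\beta_\varepsilon$ is $O(\varepsilon^{\min(1,\gamma)})$ as a map from $\mathcal X_m$ to $\mathcal Y_{m+m_0+1}$. Sufficiently many iterations of the identity

$$
U_\varepsilon=R_0(F^\varepsilon+E^\varepsilon)-R_0K^\varepsilon U_\varepsilon
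$$

make the term containing $U_\varepsilon$ of order $\varepsilon^N$. Hence

$$
U_\varepsilon(0)=\sum_{n+p\gamma<N}\varepsilon^{n+p\gamma}\frac{(-1)^p}{p!}Z_n(\underbrace{\beta_\varepsilon,\dots,\beta_\varepsilon}_{p})+O(\varepsilon^N).
$$

On the other hand, smoothness of $\int y\,d\mu$ gives $\int U_\varepsilon(0)\,d\mu$ an asymptotic expansion in $\varepsilon^{-1},\varepsilon,\varepsilon^3,\dots$ with constant coefficients. Subtracting the two expansions, we obtain

$$
\sum_{r<N}\varepsilon^r\Psi_r(\beta_\varepsilon)=O(\varepsilon^N).\tag{6}
$$

Here $r$ runs over a discrete set bounded below, and $\Psi_r$ is a continuous polynomial on $\mathcal B_{m_0+1}$. For $r=n+p\gamma$ with $p\ge1$, its homogeneous part of degree $p$ is $\frac{(-1)^p}{p!}\int Z_n(\beta,\dots,\beta)\,d\mu$.

Suppose that some $\Psi_r$ is nonzero, and take the least such $r$. For real $\beta\in C_c^\infty(\mathbb H)$, condition (3) gives a sequence along which $\beta_\varepsilon\to\beta$ in $\mathcal B_{m_0+1}$. Dividing (6) by $\varepsilon^r$ and passing to the limit gives $\Psi_r(\beta)=0$. Such $\beta$ are dense, which is a contradiction. Thus all the $\Psi_r$ vanish, and the lemma follows by polarization. ∎

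### 3.2 Test functions that depend on the diffusivity

Let $\mathcal A$ be the algebra of functions of a positive definite matrix generated by the constants and the functions $A\mapsto(A\xi\cdot\xi)^{-1}$, $|\xi|=1$. It separates matrices. For $h\in\mathcal A$, write the Taylor series of $h(a(\varepsilon\eta;q))$ as

$$
h^\varepsilon(\eta)=\sum_\alpha\varepsilon^{|\alpha|}[h]_\alpha(q)\,\eta^\alpha .
$$

By a *monomial multiplier* we mean multiplication by $\eta^\alpha$ in the interior, or by $(\eta')^\alpha\sigma$ on the boundary. Formula (5) makes sense for both kinds.

**Lemma 3.** *For $p\ge1$, $\beta_i\in\bigcup_m\mathcal B_m$ and $h_i\in\mathcal A$, and for any monomial multipliers $\mathfrak n_1,\dots,\mathfrak n_l$ with $l\ge0$,*

$$
\int_QZ(\beta_1h_1^\varepsilon,\dots,\beta_ph_p^\varepsilon,\mathfrak n_1,\dots,\mathfrak n_l)\,d\mu=0.\tag{7}
$$

*Proof.* Fix a unit vector $\xi$. Let $g(A)=(A\xi\cdot\xi)^{-1}$ and $e_\Lambda=e^{i\Lambda\xi\cdot\eta}$. For a series $\phi$ with coefficients in $C_c^\infty(\mathbb H)$, we have

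$$
L(e_\Lambda\phi)=e_\Lambda\big(\Lambda^2\phi/g^\varepsilon+\Lambda L'\phi+L\phi\big),
$$

where $L'$ is a first-order differential operator. Put

$$
\phi_0=g^\varepsilon\phi,\qquad\phi_1=-g^\varepsilon L'\phi_0,\qquad\phi_2=-g^\varepsilon(L'\phi_1+L\phi_0).
$$

Then $L\big(e_\Lambda\sum_{i=0}^2\Lambda^{-2-i}\phi_i\big)=e_\Lambda\phi+O(|\Lambda|^{-3})$ in $L^s$. Consequently,

$$
R(e_\Lambda\phi)=\Lambda^{-2}e_\Lambda g^\varepsilon\phi+O(|\Lambda|^{-3})\quad\text{locally uniformly}.\tag{8}
$$

First take $l=0$ and $\beta_i\in C_c^\infty(\mathbb H)$, allowing complex values by multilinearity. We may assume that each $h_i$ is a product of generators. We use induction on the total number of factors, for all $p$ simultaneously. Lemma 2 is the initial case.

Choose $\chi\in C_c^\infty(\mathbb H)$ equal to $1$ on $\operatorname{supp}\beta_1$. The induction hypothesis applies to

$$
Z(e_\Lambda\beta_1h_1^\varepsilon,\ e_{-\Lambda}\chi,\ \beta_2h_2^\varepsilon,\dots,\beta_ph_p^\varepsilon).\tag{9}
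$$

In each term of (5), the function to the right of both oscillating factors is smooth in $\mathbb H$, by interior regularity. So (8) applies to it. If the two oscillating factors are separated only by $R$, their phases cancel, and they act as $\Lambda^{-2}\beta_1h_1^\varepsilon g^\varepsilon$ up to $O(\Lambda^{-3})$. If another multiplier lies between them, a second use of (8) shows that the term is $O(\Lambda^{-3})$. Thus $\Lambda^2$ times (9) converges, uniformly in $q$, to

$$
2Z\big(\beta_1(h_1g)^\varepsilon,\beta_2h_2^\varepsilon,\dots,\beta_ph_p^\varepsilon\big).
$$

This completes the induction. Density extends the identity to $\beta_i\in\mathcal B_m$, which includes the interior multipliers.

Finally, the multipliers $k\mathbf 1_{\{\eta_d<1/k\}}(\eta')^\alpha$ converge boundedly and strongly to $(\eta')^\alpha\sigma$ as maps from $\mathcal X_m$ to $\mathcal Y_{m+|\alpha|}$. This follows from the inequality

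$$
\Big|k\int_0^{1/k}UV\,d\eta_d-(UV)|_{\eta_d=0}\Big|\le\int_0^{1/k}|\partial_d(UV)|\,d\eta_d .
$$

Dominated convergence in $q$ gives (7) in general. ∎

### 3.3 A positivity lemma

Fix $A$, and let $X$ be the reflecting diffusion in $\bar{\mathbb H}$ with generator $\nabla\cdot A\nabla$, started at $0$. Explicitly, let $w=\sqrt{2A}\,B$, where $B$ is standard Brownian motion, and let $\mathbf e_d$ be the inner normal. Then

$$
X_t=w_t+A\mathbf e_d\,\ell_t,\qquad\ell_t=A_{dd}^{-1}\max_{t'\le t}(-w_{t'}\cdot\mathbf e_d).\tag{10}
$$

Enumerate the monomial multipliers as $\mathfrak m_1,\mathfrak m_2,\dots$. To $\mathfrak m_i$ associate the additive functional $I_i(t)$, equal to $\int_0^tX^\alpha dt'$ in the interior case and to $\int_0^t(X')^\alpha d\ell$ in the boundary case. For a process $G$ write

$$
\mathbb E_A[G]=E\int_0^\infty e^{-b(0)t}G(t)\,d\ell_t .
$$

By Itô's formula, $R_0(g_1+g_2\sigma)$ is the expected value of $\int_0^\infty e^{-b(0)t}\big(g_1(X)\,dt+g_2(X)\,d\ell\big)$, as a function of the starting point. Ordering the integration times and using the Markov property gives Kac's moment formula [7],

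$$
\sum_{\pi\in S_p}\big(R_0\mathfrak m_{i_{\pi(1)}}\cdots R_0\mathfrak m_{i_{\pi(p)}}R_0\sigma\big)(0)=\mathbb E_A[I_{i_1}\cdots I_{i_p}].\tag{11}
$$

All these moments are finite. For a polynomial $D$ on $(\mathbb R^d)^p$, put

$$
N_D(t)=\int_{[0,t]^p}D(X_{t_1},\dots,X_{t_p})^2\,dt_1\cdots dt_p .
$$

This is a nonnegative process and a polynomial in the $I_i$.

**Lemma 4.** *If $D$ and $\Pi$ are nonzero real polynomials, then $\mathbb E_A[\Pi(I_1,\dots,I_M)^2N_D]>0$.*

*Proof.* Consider deterministic continuous paths in $\bar{\mathbb H}$ that start and end at $0$ and visit finitely many fixed points along fixed connecting arcs. At the $i$th interior point, let the path rest for a time $t_i>0$. At the $i$th boundary point, let it rest for unit time while $\ell$ increases by $l_i>0$. Keep $\ell$ constant otherwise. Each such pair $(X,\ell)$ is of the form (10), with $w=X-A\mathbf e_d\ell$.

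At the final time $t_*$, the vector $(I_1,\dots,I_M)$ is an affine function of the $t_i$ and $l_i$. Distinct monomials are linearly independent, so we can choose the points to make this affine map surjective. Its values for positive $t_i,l_i$ then fill an open set, and $\Pi\ne0$ for some choice. We also include $p$ interior points at which $D\neq0$, so that $N_D(t_*)>0$.

Prolong this path by resting at $0$ with $d\ell=dt$. By (10), the functionals $\ell$, $I_i$ and $N_D$ depend continuously on $w$ in the uniform norm. So there is $\delta>0$ such that, for all $w$ in a uniform neighborhood, $\Pi^2N_D$ is positive on $[t_*,t_*+\delta]$ and $\ell$ increases there. This neighborhood has positive Wiener measure. ∎

### 3.4 Proof of Theorem 1

Let $\vartheta_i(q)$ be the Taylor coefficient of $c$ or $\kappa$ that corresponds to $\mathfrak m_i$. These coefficients contribute $\sum_i\varepsilon^{d_i}\vartheta_i\mathfrak m_i$ to $L$. Here $d_i=|\alpha|+2$ in the interior case and $d_i=|\alpha|+1$ in the boundary case.

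For a finitely supported multi-index $\mathbf r$, give the product $\omega_k\vartheta^{\mathbf r}$ the *weight* $2k+\sum_ir_id_i$. There are finitely many products of each weight. We prove by induction on the weight that

$$
\int_Q\psi\,\omega_k\vartheta^{\mathbf r}\,d\mu=0\quad\text{for every continuous function $\psi$ of the jet of $a$.}\tag{12}
$$

Evaluate $Z_n$ on monomial multipliers $\mathfrak m_{i_1},\dots,\mathfrak m_{i_p}$. The result is a finite sum of products of weight at most $n$, each multiplied by a continuous function of the jet of $a$. Every derivative of $a$, $b_0$ or $J$ uses a power of $\varepsilon$. The part of weight exactly $n$ is therefore obtained by freezing these three functions at $0$. By the Neumann series and (11), this part equals

$$
\sum_{\text{weight }n}\omega_k\vartheta^{\mathbf r}\ \mathbb E_A\Big[\frac{(-I)^{\mathbf r}}{\mathbf r!}\,I_{i_1}\cdots I_{i_p}\Big].\tag{13}
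$$

We next isolate Taylor coefficients by divided differences. Given $\alpha$, take as many variable points $z_i\in\mathbb R^d$ as there are multi-indices $\alpha'$ with $|\alpha'|\le|\alpha|$. The determinant $D_\alpha=\det(z_i^{\alpha'})$ is a nonzero polynomial. Replacing its column $\alpha$ by $(h^\varepsilon(z_i))_i$ gives the series

$$
\varepsilon^{|\alpha|}\big([h]_\alpha D_\alpha+O(\varepsilon)\big).\tag{14}
$$

Expanding along that column shows that (14) is a combination of the $h^\varepsilon(z_i)$ with polynomial coefficients that do not depend on $q$.

Assume (12) for all weights below $n$. Fix a product $\psi_0=\prod_{i=1}^M[h_i]_{\alpha_i}$, and let $h\in\mathcal A$ be arbitrary. Multiply the series (14) for $(h_1,\alpha_1),\dots,(h_M,\alpha_M)$ and $(h,0)$, using disjoint groups of points. The product is

$$
G=\varepsilon^S\big(h(A)\,\psi_0\,D+O(\varepsilon)\big),\qquad S=\sum_i|\alpha_i|,
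$$

where $D$ is a nonzero polynomial that does not depend on $h$. The higher coefficients of $G$ are polynomials in the points, with coefficients that depend continuously on the jet of $a$.

The series $DG$ is a linear combination of tensor products of the functions allowed in Lemma 3. Apply (7) to it, with additional multipliers specified by a multi-index $\mathbf r'$, and take the coefficient of $\varepsilon^{S+n}$. All terms of weight below $n$ integrate to zero by the induction hypothesis. By (13), what remains is

$$
\int_Qh(A)\,\psi_0\sum_{\text{weight }n}\omega_k\vartheta^{\mathbf r}\ \mathbb E_A\Big[\frac{(-I)^{\mathbf r}}{\mathbf r!}\,N_D\,I^{\mathbf r'}\Big]\,d\mu=0.\tag{15}
$$

In this sum $k$ is determined by $\mathbf r$. Let $\varpi$ be the image of $|\mu|$ under $q\mapsto A$, and write the image of $\psi_0\omega_k\vartheta^{\mathbf r}\mu$ as $\pi_{\mathbf r}(A)\varpi$. Define the polynomial

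$$
\Pi_A(I)=\sum_{\text{weight }n}\pi_{\mathbf r}(A)\frac{(-I)^{\mathbf r}}{\mathbf r!}.
$$

The algebra $\mathcal A$ is dense in the continuous functions of $A$, and there are countably many $\mathbf r'$. Hence (15) shows that, for $\varpi$-almost every $A$,

$$
\mathbb E_A[\Pi_AN_DI^{\mathbf r'}]=0\quad\text{for all }\mathbf r'.
$$

Taking linear combinations gives $\mathbb E_A[\Pi_A^2N_D]=0$. By Lemma 4, all the $\pi_{\mathbf r}(A)$ vanish. This proves (12) for $\psi=\psi_0$.

The products $\psi_0$ span an algebra that contains the constants. This algebra separates jets of $a$, because the Taylor series of the functions $(a\xi\cdot\xi)^{-1}$ determine that of $a$. The Stone–Weierstrass theorem completes the induction.

Finally, take $k=0$ in (12). The functions $\psi\vartheta^{\mathbf r}$ span a dense subspace of $C(j(Q))$, so $j_*(\omega_0\mu)=0$. ∎

### 3.5 Typical media and the estimator

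Let $\mathcal P(Q)$ be the space of probability measures on $Q$, with the Prohorov metric $\rho$. Take $f=g(\eta)u(t)$, where $g\in L^\infty(\partial\Omega)$ is fixed and equals $1$ near the sensor. Call $b$ *identifying* if the map

$$
P\longmapsto\bar y(\cdot;P)|_{[0,T]}
$$

is injective on $\mathcal P(Q)$ for every $T>0$ and every nonzero $u\in L^\infty(0,T)$.

**Theorem 2.** *Under assumptions H1 and H3, every universal capacity is identifying. In particular, $b_0e^W$ is almost surely identifying, with an exceptional null set that does not depend on $Q$. Moreover, for each $0\le k\le\infty$, the identifying capacities contain a dense $G_\delta$ subset of the positive functions in $C^k(\bar\Omega)$.*

*Proof.* Let $y^1$ be the output for $u\equiv1$. Consider the property

$$
\operatorname{span}\{y^1(t;\cdot):0\le t\le T\}\ \text{ is dense in }C(Q)\text{ for every }T>0.\tag{16}
$$

By Theorem 1 with $\omega=1$, assumption H3 and the Hahn–Banach theorem, every universal $b$ satisfies (16).

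Property (16) implies that $b$ is identifying. Indeed, if $P$ and $\tilde P$ have the same mean output, then $u*\int y^1d(P-\tilde P)=0$ on $[0,T]$. Titchmarsh's theorem [18] states that if the convolution of two integrable functions vanishes on $(0,T)$, then they vanish on initial intervals whose lengths sum to at least $T$. Hence $\int y^1d(P-\tilde P)$ vanishes near $t=0$, and $P=\tilde P$.

Let $\{\varphi_i\}$ be dense in $C(Q)$. Let $\mathcal O_{i,l}$ be the set of $b$ for which some finite combination of the $y^1(t;\cdot)$, $t\le1/l$, is at distance less than $1/l$ from $\varphi_i$. This set is open in the uniform norm and contains every universal capacity. By Lemma 1(2), followed by mollification, it is dense in each $C^k$, including $C^\infty$. The intersection of these sets is exactly the set where (16) holds, so Baire's theorem applies. ∎

Theorem 2 verifies Assumption A5 of [2] for all $P_0$ at once. We record the consequence for the estimator, whose proof follows the usual pattern [2, 4].

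**Corollary 1.** *Let $b$ be identifying and $u\ne0$. Let $Y_k=\bar y(kT/n;P_0)+e_k$, $k=1,\dots,n$, where $e_1,e_2,\dots$ are i.i.d. with mean zero and finite variance. If $P_n$ minimizes $\sum_k(Y_k-\bar y(kT/n;P))^2$ over $\mathcal P(Q)$, then $\rho(P_n,P_0)\to0$ with probability one.*

*Proof.* The functions $g_P=\bar y(\cdot;P)-\bar y(\cdot;P_0)$ form a compact subset of $C[0,T]$. The strong law of large numbers and approximation by step functions give $n^{-1}\sum_ke_kg_P(kT/n)\to0$ almost surely, uniformly in $P$. Minimality gives

$$
\frac1n\sum_kg_{P_n}(kT/n)^2\le\frac2n\sum_ke_k\,g_{P_n}(kT/n)\longrightarrow0 .
$$

Every limit point $P$ of $P_n$ in the compact space $\mathcal P(Q)$ therefore has $g_P=0$, and so equals $P_0$. ∎

Property (16) also has a control interpretation. The input $\mathbf 1_{[T-t,T]}$ produces $y(T;\cdot)=y^1(t;\cdot)$. Hence one common scalar input can steer the outputs of the entire population uniformly close to any continuous function on $Q$.

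## 4 Finite-Dimensional Approximations and Homogeneous Media

We now show that both the infinite-dimensional state space and some condition on $b$ are needed. The first proof uses Lipshitz's counting argument [14] to produce an annihilating operator of the kind studied in [13].

**Theorem 3.** *Consider $\dot x=\mathbf A(q)x+\mathbf B(q)u$, $y=\mathbf C(q)x$, $x(0)=0$, with $x\in\mathbb R^N$ and finitely many inputs and outputs. Suppose that the matrices are smooth on a nonempty open subset $O$ of $\mathbb R^r$, $r\ge2$. Suppose that $P_0$ dominates a positive multiple of Lebesgue measure on $O$. Then some $P\ne P_0$ has the same mean output as $P_0$ for every input. The same holds in discrete time.*

*Proof.* Let the transfer matrix have $l$ entries, and let $\Delta=\det(\lambda-\mathbf A(q))$. Each derivative of an entry with respect to $(q_1,q_2)$, of order at most $k$, equals $\Delta^{-k-1}$ times a polynomial in $\lambda$ of degree less than $N(k+1)$.

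There are $(k+1)(k+2)/2$ such derivatives. For $k=2lN$ this exceeds $lN(k+1)$, so the derivatives of the transfer matrix are linearly dependent at each $q$. On an open set where their rank is maximal, the dependence can be chosen smooth and nowhere trivial. We obtain a nonzero differential operator $\mathcal D$ in $q$, independent of $\lambda$, that annihilates the transfer matrix.

Choose a test function $\varphi$ in that set with $\mathcal D^*\varphi\neq0$ and $\int\mathcal D^*\varphi\,dq=0$. A combination of two test functions with disjoint supports will do. For small $\delta\neq0$, the measure $P=P_0+\delta\,\mathcal D^*\varphi\,dq$ is a probability measure with the same mean transfer matrix as $P_0$. ∎

In particular, for a smooth family with two or more parameters, identifiability fails at every level of Galerkin discretization, even when it holds for the limiting equation.

**Proposition 1.** *The capacity $b\equiv1$ on $(0,1)$ is not identifying for a certain one-parameter analytic family satisfying H1 and H3.*

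*Proof.* We use the classical double commutation formula [8]. Let $\psi$ be the normalized first eigenfunction of $-\psi''=\lambda_1\psi$, with $\psi'(0)=\psi(0)$ and $\psi'(1)=-\psi(1)$. For $|q|\le\delta$, with $\delta$ small, put $\Theta=1+q\int_0^\eta\psi^2$ and

$$
a=1,\qquad c=-2(\log\Theta)'',\qquad\kappa(0)=1-q\psi(0)^2,\qquad\kappa(1)=1+\frac{q\psi(1)^2}{1+q}.
$$

Let the input act only at $0$. Let $U$ solve the Laplace-transformed problem with unit flux for $q=0$. Direct substitution shows that the solution for general $q$ is

$$
U_q=U-\frac{q\psi}{\Theta}\,\frac{\psi U'-\psi'U}{\lambda+\lambda_1}.
$$

Thus $U_q(0)=U(0)+q\psi(0)^2/(\lambda+\lambda_1)$ is affine in $q$. All distributions with the same mean have the same mean output. ∎

## 5 Application to the Transdermal Transport of Alcohol

We allow the properties of the skin in (1) to vary with depth:

$$
\begin{aligned}
&b(\eta)x_t=(a(\eta)x_\eta)_\eta-c(\eta)x,\qquad x(0,\eta)=x_0,\\
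&a x_\eta(t,0)=\kappa x(t,0),\qquad a x_\eta(t,1)=q_2u(t),\qquad y(t)=x(t,0).
\end{aligned}\tag{17}
$$

The BrAC input $u\in L^\infty(0,T)$ acts at the end opposite the sensor.

### 5.1 Example 1: A Random Diffusivity Profile

Let $c=0$ and let $b$ be universal. Let the profile $a$ be real analytic on $[0,1]$ and satisfy H1. Let $\kappa$ and $q_2$ be positive and continuous in $q$. We consider two experiments. In the first, alcohol is already present in the skin when recording begins. In the second, the evaporation rate changes once during a drinking episode, for example when the sensor is sealed to the skin.

**Corollary 2.**

1. *If $x_0$ is a known nonzero constant, the mean TAC on $[0,T]$ determines the joint law of $(a,\kappa)$, even when $u$ is unknown. If $q_2$ is independent of $(a,\kappa)$, it also determines $E[q_2]\,u$ on $[0,T]$.*
2. *Let $x_0=0$, and let $\kappa$ switch between two distinct known values $\kappa^-$ and $\kappa^+$ at a time $t_0\in(0,T)$. Let $u\ge0$ be known and nonzero in $L^\infty(0,t_0)$. Then the mean TAC determines the measure $E[q_2\mathbf 1_{\{a\in\,\cdot\,\}}]$. If $q_2$ is independent of $a$, it determines $E[q_2]$ and the law of $a$.*

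*Proof.* Let $h(t;q)$ be the impulse response from $\eta=1$ to $\eta=0$ with unit gain. It is nonnegative, analytic for $t>0$, and not identically zero. Hence it is positive almost everywhere.

(1) To compare $(P,u)$ with $(\tilde P,\tilde u)$, work on the disjoint union of two copies of $Q$, with $\mu=P$ on one and $\mu=-\tilde P$ on the other. The function $x-x_0$ solves (2) with $\omega=-\kappa x_0$. By Theorem 1, the two $\kappa$-weighted laws of the jet agree. Dividing by $\kappa$ and using analyticity shows that the laws of $(a,\kappa)$ agree.

The mean responses to the initial state are then equal. Under independence, the rest of the mean TAC is $E[h]*(E[q_2]u)$, and $E[h]$ is the same in both cases. Titchmarsh's theorem gives the second assertion.

(2) Let $x^-$ and $y^-=q_2h*u$ be the state and output without the switch. For $t\ge t_0$, the difference $x-x^-$ solves (2) with $\kappa=\kappa^+$ and $\omega=(\kappa^--\kappa^+)y^-$.

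We check that $y^-$ is smooth. Let $U$ solve the transformed problem with unit flux at $1$ and $\operatorname{Re}\lambda=1$. For a cutoff $\chi$ equal to $1$ near $0$ and vanishing near $1$, testing with $\chi^2\bar U$ gives

$$
|\lambda|\,\|\chi U\|_{L^2}^2+|U(0)|^2\le C\|\chi'U\|_{L^2}^2 .
$$

Nested cutoffs give $U(0)=O(|\lambda|^{-N})$ for every $N$, uniformly in $q$. Thus $h$, extended by zero, is smooth, with bounds uniform in $q$. It follows that $q\mapsto y^-$ is continuous into $C^\infty[0,T]$.

If $P$ and $\tilde P$ give the same mean TAC, then $\int(y-y^-)\,d(P-\tilde P)$ is smooth on $[t_0,T]$. Theorem 1 gives $j_*\big(y^-(t_0)(P-\tilde P)\big)=0$. Since $y^-(t_0)$ is $q_2$ times a positive continuous function of $a$, the result follows. ∎

Under the independence assumption, part (1) recovers the shape of the BrAC curve from the mean TAC without any BrAC data for calibration.

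### 5.2 Example 2: An Arbitrary Random Absorption Profile

We now take the drinking experiment of [2], with $x_0=0$ and no switch. Let $a=\kappa=q_2=1$. The absorption rate $c$ ranges over

$$
Q_M=\{c\in L^\infty(0,1):0\le c\le M\},
$$

which is compact and metrizable in the weak\* topology. The continuity statement of Section 2 remains valid, with the same proof. Taylor coefficients are no longer available, so we use echoes from interfaces instead. Expansions over reflection patterns are classical for layered media; see [9].

**Theorem 4.** *For a dense $G_\delta$ set of positive $b\in C[0,1]$, the following holds. For every $M$, every $T>0$ and every nonzero input, the mean TAC on $[0,T]$ determines the law of $c$ on $Q_M$.*

*Proof.* We first prove (16) for a family of layered media. Choose rationally independent numbers $\tau_0,\tau_1,\dots$ such that $\{\tau_i\}_{i\ge1}$ is a dense subset of $(0,\tau_0)$. Choose nonzero $r_i$ with $\sum|r_i|<\infty$, and let $\theta\in(0,2)$. Put

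$$
n(\tau)=n_0\exp\Big(2\theta\sum_{\tau_i<\tau}r_i\Big),\qquad\eta(\tau)=\int_0^\tau\frac{d\tau'}{n(\tau')},\qquad b(\eta(\tau))=n(\tau)^2,
$$

where $n_0$ is chosen so that $\eta(\tau_0)=1$. Countably many values of $\theta$ will be excluded below.

Suppose that a signed measure $\mu$ annihilates the step responses on $[0,T]$. By analyticity in time, it annihilates the transfer function for all $\lambda=z^2$ with $\operatorname{Re}z>0$. The transfer function is $1/\phi_\eta(1)$, where $\phi_{\eta\eta}=(z^2b+c)\phi$ and $\phi(0)=\phi_\eta(0)=1$.

*Step 1: The reflection series.* Set

$$
\phi_\pm=\tfrac12\Big(\sqrt n\,\phi\pm\frac{\phi_\eta}{z\sqrt n}\Big),\qquad v=\frac{c}{2n^2},
$$

regarded as functions of $\tau$. Divide $\phi_\pm$ by $\frac12\sqrt{n_0}\prod_{\tau_i<\tau}\cosh(\theta r_i)$. The normalized functions solve the Stieltjes system

$$
d\phi_\pm=\pm(z+\zeta v)\phi_\pm\,d\tau\pm\zeta v\,\phi_\mp\,d\tau+\sum_{i\ge1}\tanh(\theta r_i)\,\phi_\mp(\tau_i-)\,\delta_{\tau_i},\tag{18}
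$$

with $\phi_\pm(0)=1\pm\zeta'$, $\zeta=1/z$ and $\zeta'=1/(n_0z)$. Up to a factor independent of $c$, the transfer function is $G=1/(\phi_+-\phi_-)(\tau_0)$.

Treat $|\zeta|\le1$ and $|\zeta'|\le\frac12$ as independent variables. Put $V_i=\int_0^{\tau_i}v\,d\tau$ and $E_i=e^{z\tau_i+\zeta V_i}$. Iterating the off-diagonal terms of (18) expresses $(\phi_+-\phi_-)(\tau_0)/E_0$ as $1+\zeta'$ plus a series of ordered integrals. Each integrand contains a factor $\exp(-2\int_S(z+\zeta v)\,d\tau)$, where $S$ has positive length and is the set on which the minus component is used.

By dominated convergence, the sum of the absolute values of these terms tends to zero as $\operatorname{Re}z\to\infty$. The convergence is uniform in $\operatorname{Im}z$, $c$, $\zeta$ and $\zeta'$. Fix $\operatorname{Re}z$ so large that the sum is below $\frac14$. Then $G$ is uniformly bounded and holomorphic in $\zeta$. Its $k$th Taylor coefficient $G_k$ is the integral of $v^{\otimes k}$ against a bounded kernel that does not depend on $c$.

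Let $G^\flat$ be obtained by setting $\zeta'=0$ and deleting the term $\pm\zeta v\phi_\mp$ from (18). Every deleted integral contains a factor $e^{\pm2i\tau\operatorname{Im}z}$ integrated against an integrable function of $\tau$. By the Riemann–Lebesgue lemma and dominated convergence, $G-G^\flat\to0$ as $\operatorname{Im}z\to\infty$. Furthermore, the geometric series gives

$$
G^\flat=\sum_{\mathbf k}C_{\mathbf k}(\theta)\prod_{i\ge0}E_i^{-k_i},\tag{19}
$$

summed over finitely supported integer sequences. This series converges absolutely, with a majorant independent of $c$ and $\zeta$. The same bounds show that each $C_{\mathbf k}$ is holomorphic in $\theta$ near $[0,2]$.

*Step 2: Nonvanishing amplitudes.* Take $\mathbf k=(1,2l_1,2l_2,\dots)$ with $l_i\ge0$. In the reflection series each factor $\tanh(\theta r_i)$ carries $E_i^{\pm2}$, and consecutive reflections have opposite signs in the exponent. Hence the only contribution to $C_{\mathbf k}$ of order $\theta^{|l|}$ comes from $\big(-\sum_i\theta r_iE_i^{-2}\big)^{|l|}$. This contribution is nonzero. Outside a countable set of $\theta$, all these $C_{\mathbf k}(\theta)$ are therefore nonzero. Fix such a $\theta$.

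*Step 3: Induction on moments.* Let $m\ge0$, and suppose that $\int v^{\otimes k}d\mu=0$ for all $k<m$. Setting $\zeta=1/z$ and $\zeta'=1/(n_0z)$ gives

$$
0=z^m\int G\,d\mu=\int G_m\,d\mu+O(|z|^{-1}).
$$

By Step 1 and Cauchy's formula, $\int G_m^\flat\,d\mu\to0$ as $\operatorname{Im}z\to\infty$. By (19), this says that

$$
\sum_{\mathbf k}C_{\mathbf k}\,e^{-z\,\mathbf k\cdot\tau}\int(\mathbf k\cdot V)^m\,d\mu\longrightarrow0 .
$$

The left side is an absolutely convergent trigonometric series in $\operatorname{Im}z$. Its frequencies are distinct by rational independence, so all its coefficients vanish. Step 2 now gives

$$
\int\Big(V_0+2\sum_il_iV_i\Big)^md\mu=0
$$

for all finitely supported nonnegative integer sequences $l$. This polynomial in $l$ must vanish identically, and hence $\int V_{i_1}\cdots V_{i_m}\,d\mu=0$. Since the $\tau_i$ are dense, $\int v^{\otimes m}d\mu=0$.

Thus $\mu$ annihilates all polynomials in the $V_i$. These separate the points of $Q_M$, so $\mu=0$ and (16) holds.

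*Step 4: Genericity.* Every positive continuous capacity is a uniform limit of layered capacities of the above kind. To see this, approximate $\log n$ by a step function, move its jumps and $\tau_0$ slightly, add small jumps at a dense set, and take an admissible $\theta$ near $1$.

Define the open sets $\mathcal O_{i,l}$ for $Q_M$ as in Theorem 2. Since $y$ is continuous in $b$ in the $L^1$ topology, sufficiently fine mollifications of a layered capacity belong to any given $\mathcal O_{i,l}$. These sets are therefore dense. Intersect them over $i$, $l$ and integer $M$, and apply Titchmarsh's theorem as before. ∎

The proof applies to signed measures. With a random gain, it therefore determines the $q_2$-weighted law of $c$.

## 6 Discussion and Concluding Remarks

The identifiability assumption of the Prohorov metric framework holds for diffusion equations in a typical known medium, however many analytic parameters are random. It fails for compartmental and Galerkin models with two or more continuously varying parameters. Identifiability of such a population model therefore cannot be decided from a fixed discretization.

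The results have three limitations. First, the capacity must be known exactly and shared by the population. By Proposition 1, the word "typical" cannot be removed.

Second, the theorems are qualitative. Compactness makes the inverse of $P\mapsto\bar y(\cdot;P)$ uniformly continuous, but the proofs use arbitrarily small scales and give no rate. They do not show that high-dimensional distributions can be estimated accurately from realistic samples.

Third, for a random diffusivity we need an excitation at the sensor, supplied by the input, the initial state, or one change in the evaporation rate. We have not determined whether transmission data alone generically identify a multiparameter law of diffusivity profiles. In that setting the echo times are themselves random, and the separation used in Theorem 4 is lost.
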